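# Minimaxity and Non-minimaxity of the Restricted MLE of a Set of Linear Combinations over All Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim\mathcal N_k(\mu,I_k)$, where $\mu$ lies in a closed convex set, and let $\theta=A^t\mu$ be estimated under quadratic loss. This paper asks for which matrices $A$ the restricted maximum likelihood estimator (MLE) is at least as good as the unbiased estimator for every such set. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $AA^t$, and put
$$\Gamma=\sum_{i:\lambda_i<\lambda_1/2}\frac{(\lambda_1-2\lambda_i)^2}{4(\lambda_1-\lambda_i)}.$$
The largest excess risk of the MLE over all convex restrictions is shown to lie between $\Gamma-\lambda_1$ and $\Gamma$. The MLE is minimax on every closed convex cone with nonempty interior if $\Gamma\le\lambda_1/16$, and it is not minimax on an explicit elliptic cone if $\Gamma\ge\lambda_1$. It is also minimax on every such cone, in any dimension, if at most two eigenvalues are smaller than $\lambda_1/2$. Neither the number two nor the factor $1/2$ can be improved. In particular, for $\ell$ orthonormal linear combinations, the MLE is minimax on all such cones if and only if $\ell\ge k-2$.

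*Key words and phrases:* Convex cone, decision theory, linear combination, maximum likelihood estimator, minimaxity, quadratic loss, restricted parameter, second order Stein identity.

## 1 Introduction

Projecting a normal observation onto a convex parameter space never increases its distance from the mean. It may, however, increase the mean squared error of a linear function of the mean. Rueda and Salvador (1995) showed that this cannot happen under one or two linear inequalities. For nonnegative means, Shinozaki and Chang (1999) and Fernández, Rueda and Salvador (2000) found that every linear combination is improved only up to dimension four. Fernández, Rueda and Salvador (1999) obtained negative results for circular cones and order restrictions, and Iwasa and Moritani (2002) compared concentration probabilities. More recently, Freyberger and Kappenberg (2026) treated general quadratic losses, giving a guarantee for at most two inequalities and a counterexample with five.

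The closest work to ours is Kubokawa and Strawderman (2011), who passed from one linear combination to an arbitrary set of them and solved the problem on the positive orthant. They asked whether their results extend to a general convex cone. We study how far such an extension is possible for the MLE of normal means.

To state the problem, let $X\sim\mathcal N_k(\mu,I_k)$, where $\mu$ belongs to a nonempty closed convex set $\Omega\subset\mathbb R^k$. For a known nonzero $k\times\ell$ matrix $A$, the vector $\theta=A^t\mu$ is estimated under the loss $\|\hat\theta-\theta\|^2$. Write $Q=AA^t$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k\ge0$. The unbiased estimator $\hat\theta^U=A^tX$ has constant risk $\operatorname{tr}Q$. The MLE is $\hat\theta^{ML}=A^tP(X)$, where $P$ is the Euclidean projection onto $\Omega$. Its excess risk is
$$\Delta(\mu)=E\big[\|\hat\theta^{ML}-\theta\|^2\big]-\operatorname{tr}Q .$$

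Throughout, a *cone* means a closed convex cone with nonempty interior. A cone contains arbitrarily large cubes with edges parallel to the eigenvectors of $Q$, and the Bayes risks of the uniform priors on these cubes tend to $\operatorname{tr}Q$. Hence $\hat\theta^U$ is minimax on every cone; see also Marchand and Strawderman (2012). The MLE is therefore minimax on a cone exactly when $\Delta\le0$ there. On the orthant, Kubokawa and Strawderman (2011) proved that this holds if and only if
$$\sum_{i\in C}\sum_{j\in C}Q_{ij}\le(\pi+1)\sum_{i\in C}Q_{ii}\qquad\text{for all }C\subset\{1,\dots,k\}.\tag{1.1}$$

Their argument rests on the independence of the coordinates of $P(X)$, which is lost for a general cone. We consider the following two properties of $A$, of which the first implies the second.

**(U)** $\Delta(\mu)\le0$ for every closed convex set $\Omega$ and every $\mu\in\Omega$.

**(M)** $\hat\theta^{ML}$ is minimax on every cone.

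Both are governed by the quantity
$$\Gamma=\sum_{i:\,\lambda_i<\lambda_1/2}\frac{(\lambda_1-2\lambda_i)^2}{4(\lambda_1-\lambda_i)}.\tag{1.2}$$
For all $k$ and $\ell$, we prove the following.

(I) The supremum of $\Delta(\mu)$ over all $\Omega$ and all $\mu\in\Omega$ lies in the interval $(\Gamma-\lambda_1,\Gamma]$.

(II) Property (U) holds if $\Gamma\le\lambda_1/16$, and (M) fails if $\Gamma\ge\lambda_1$.

(III) Property (U) holds if at most two eigenvalues are smaller than $\lambda_1/2$. This statement becomes false if "two" is replaced by "three", or $1/2$ by a smaller constant. When $A^tA=I_\ell$, both (U) and (M) are equivalent to $\ell\ge k-2$.

By (III), two directions can always be left out of the loss without destroying the advantage of the MLE, however large $k$ is and however many inequalities define $\Omega$. The proof applies the second order Stein identity to the residual $X-P(X)$, rotated through a right angle in the plane of those two directions.

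Section 2 establishes (I) and (II). Section 3 proves (III) and gives examples. Section 4 extends the risk comparisons to restrictions of low rank, correlated observations and an unknown scale, and Section 5 lists what remains open. Some polynomial inequalities are verified in the appendix.

## 2 Bounds on the Excess Risk and Conditions for Minimaxity

### 2.1 An expression for the risk difference

Let $r(x)=x-P(x)$ and $d(x)=\|r(x)\|$. We use standard properties of convex projections. The map $r$ is the gradient of the convex function $d^2/2$, and it satisfies
$$\|r(x)-r(y)\|^2\le(x-y)^t\{r(x)-r(y)\}.\tag{2.1}$$
Thus $r$ is Lipschitz, and at almost every point it has a symmetric Jacobian $J$ with $0\preceq J\preceq I$. A Lipschitz map has derivative zero almost everywhere on its zero set, so $J=0$ almost everywhere on $\Omega$.

Outside $\Omega$, put $n=r/d=\nabla d$. Since $r(x+\epsilon n)=r(x)+\epsilon n$ for $\epsilon>0$, we have $Jn=n$. Therefore
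$$J=nn^t+T,\qquad T=d\,\nabla n,\qquad Tn=0,\qquad0\preceq T\preceq I.\tag{2.2}$$
On $\Omega$ we set $n=0$ and $T=0$. Inside expectations, all these functions are evaluated at $X$.

Write $Z=X-\mu$. For $\mu\in\Omega$,
$$Z^tr=d^2+\{P(X)-\mu\}^tr\ge d^2,\tag{2.3}$$
with equality when $\Omega$ is a cone and $\mu=0$. The identity of Stein (1981) states that $E[Z^tF(X)]=E[\operatorname{div}F(X)]$ for Lipschitz $F$. Since $P(X)-\mu=Z-r$, it gives
$$\Delta(\mu)=E[r^tQr-2Z^tQr]=E[r^tQr-2\operatorname{tr}(QJ)].\tag{2.4}$$

For $f\equiv1$, the next lemma is familiar from work on degrees of freedom, such as Meyer and Woodroofe (2000). We need to allow a weight that depends on the direction of the residual.

**Lemma 2.1** *Let $f$ be a polynomial on $\mathbb R^k$ that is nonnegative on the unit sphere. For $\mu\in\Omega$,*
$$E[f(n)d^2]\le E[f(n)\operatorname{tr}J].$$

**Proof.** A map that is positively homogeneous of degree one and Lipschitz on the unit sphere is Lipschitz on $\mathbb R^k$. Hence $F=f(n)r$ is a Lipschitz function of $r$, and so of $x$. The derivative of $n$ in the direction $r$ is $Tn=0$, so that $\operatorname{div}F=f(n)\operatorname{tr}J$ almost everywhere. The Stein identity and (2.3) give $E[f(n)\operatorname{tr}J]=E[f(n)Z^tr]\ge E[f(n)d^2]$. ∎

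### 2.2 The largest excess risk and a necessary condition

In the rest of Section 2, we rotate the coordinates and rescale $A$ so that $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with $\lambda_1=1$. The propositions are stated without this normalization. Let $S=\{i:\lambda_i<1/2\}$, and for $i\in S$ put
$$\tau_i=\frac{1-2\lambda_i}{2(1-\lambda_i)}\in(0,1/2].$$
Then $\Gamma=\sum_{i\in S}(1-\lambda_i)\tau_i^2$.

**[1] An upper bound.** Adding the nonnegative quantity $E[Z^tr-d^2]$ to (2.4), we get
$$\Delta(\mu)\le\sum_{i=1}^kE\big[(1-2\lambda_i)Z_ir_i-(1-\lambda_i)r_i^2\big],\tag{2.5}$$
with equality when $\Omega$ is a cone and $\mu=0$. The terms with $i\notin S$ are nonpositive, because $E[Z_ir_i]=E[J_{ii}]\ge0$. For $i\in S$, the $i$-th term equals
$$(1-\lambda_i)\big\{\tau_i^2-E[(r_i-\tau_iZ_i)^2]\big\}.\tag{2.6}$$
It follows that $\Delta(\mu)\le\Gamma$.

**[2] A nearly least favorable cone.** Expression (2.6) suggests looking for a cone on which $r_i$ is close to $\tau_iZ_i$. Take $\mu=0$ and
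$$\Omega_Q=\Big\{y:\ y_1\ge\Big(\sum_{i\in S}\frac{\tau_i}{1-\tau_i}y_i^2\Big)^{1/2}\Big\}.\tag{2.7}$$
The coordinates outside $S\cup\{1\}$ are unrestricted, so their residuals vanish. At a point $x$ with $x_1=0$, the other residuals are
$$r_1(x)=-\Big(\sum_{i\in S}\tau_i(1-\tau_i)x_i^2\Big)^{1/2},\qquad r_i(x)=\tau_ix_i\quad(i\in S).\tag{2.8}$$
Indeed, for the vector $r$ defined by (2.8), substitution shows that $x-r\in\Omega_Q$ and $r^t(x-r)=0$. The Cauchy–Schwarz inequality gives $r^ty\le0$ for all $y\in\Omega_Q$. These three properties characterize the projection onto a cone.

Let $Z^\circ=(0,Z_2,\dots,Z_k)^t$ and $D=r(Z)-r(Z^\circ)$. By (2.8), $r_i(Z)-\tau_iZ_i=D_i$ for $i\in S$. Since $Z_1$ is independent of $Z^\circ$, we also have $E[Z_1r_1(Z)]=E[Z_1D_1]$. Equality in (2.5) now yields
$$\Delta(0)=\Gamma-E\Big[Z_1D_1+\sum_{i\in S}(1-\lambda_i)D_i^2\Big].$$
By (2.1), $\sum_{i\in S}D_i^2\le Z_1D_1-D_1^2$. Consequently,
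$$\Delta(0)\ge\Gamma-E[2Z_1D_1-D_1^2]=\Gamma-1+E[(Z_1-D_1)^2].$$
The last expectation is positive, since $D_1=-r_1(Z^\circ)<Z_1$ whenever $Z$ is interior to $\Omega_Q$. We have proved the following.

**Proposition 2.1** *For every closed convex set $\Omega$ and every $\mu\in\Omega$, we have $\Delta(\mu)\le\Gamma$. For the cone (2.7), $\Delta(0)>\Gamma-\lambda_1$. In particular, a necessary condition for* (M) *is*

**(NC1)** $\quad\Gamma<\lambda_1$.

### 2.3 A sufficient condition

The upper bound in Proposition 2.1 gives (U) only when $\Gamma=0$. The next result shows that (NC1) is also sufficient, apart from an absolute constant.

**Proposition 2.2** *Property* (U) *holds under the condition*

**(SC1)** $\quad\Gamma\le\lambda_1/16$.

**Proof.** Fix $\Omega$ and $\mu\in\Omega$, and let $\zeta=\Pr(X\notin\Omega)$.

Suppose first that $\zeta\le1/2$. Then $(E[r_i])^2\le\zeta E[r_i^2]\le E[r_i^2]/2$. The Gaussian Poincaré inequality $\operatorname{Var}g(X)\le E[\|\nabla g(X)\|^2]$ gives
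$$E[r_i^2]\le2\operatorname{Var}(r_i)\le2E[(J^2)_{ii}]\le2E[J_{ii}].$$
Hence $\Delta(\mu)\le0$ by (2.4).

Now let $\zeta>1/2$, and suppose that $\Delta(\mu)>0$. Let $G$ be the diagonal matrix with entries $\max\{1-2\lambda_i,0\}$, and put
$$M_1=E[\operatorname{tr}(GJ)]=2\sum_{i\in S}(1-\lambda_i)\tau_iE[Z_ir_i],\qquad M_2=\sum_{i\in S}(1-\lambda_i)E[r_i^2].$$
From (2.5) we get $M_1>M_2\ge0$, while the Cauchy–Schwarz inequality gives $M_1^2\le4\Gamma M_2$. Thus $M_1\le4\Gamma\le1/4$.

On the other hand, apply Lemma 2.1 to $q=n^tQn$. Using (2.2), (2.4) and $qI-2Q\preceq G$, we obtain
$$\begin{aligned}\Delta(\mu)&\le E\big[-q+\operatorname{tr}\{(qI-2Q)T\}\big]\\&\le E[-q+\operatorname{tr}(GT)]=M_1-E[n^t(Q+G)n].\end{aligned}$$
The diagonal entries of $Q+G$ are $\max\{\lambda_i,1-\lambda_i\}\ge1/2$. Therefore $\Delta(\mu)\le1/4-\zeta/2<0$, a contradiction. ∎

**Example 2.1 (The means together with their total)** Let $A^t\mu$ consist of $\mu_1,\dots,\mu_k$ and $(b/k)^{1/2}\sum_i\mu_i$, where $b>0$. Then $\lambda_1=1+b$, and the other eigenvalues equal one. If $b\le1$, then $\Gamma=0$ and (U) holds for every $k$. If $b>1$, then $\Gamma=(k-1)(b-1)^2/(4b)$. In this case,

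- (U) holds when $(k-1)(b-1)^2\le b(1+b)/4$;
- (M) fails when $(k-1)(b-1)^2\ge4b(1+b)$.

For large $k$, the transition thus occurs when $\lambda_1/\lambda_k-2$ is of order $k^{-1/2}$. Any fixed ratio $\lambda_1/\lambda_k>2$ leads to non-minimaxity on some cone in sufficiently high dimension.

## 3 A Sharp Condition on the Number of Small Eigenvalues

Each zero eigenvalue contributes $\lambda_1/4$ to $\Gamma$. Hence (SC1) never applies to a singular $Q$, while (NC1) excludes four or more zero eigenvalues. This section determines exactly how many can be allowed.

### 3.1 Minimaxity with two small eigenvalues

**Proposition 3.1** *For any $k$ and $\ell$, property* (U) *holds under the condition*

**(SC2)** *at most two of the eigenvalues $\lambda_1,\dots,\lambda_k$ are smaller than $\lambda_1/2$.*

For $k\ge3$, the condition reads $\lambda_1\le2\lambda_{k-2}$. The proof uses the second order Stein identity in the form given by Bellec and Zhang (2021, Theorem 2.1): for every Lipschitz map $\xi:\mathbb R^k\to\mathbb R^k$,
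$$E\big[\|\xi(X)\|^2+\operatorname{tr}\{(\nabla\xi(X))^2\}\big]=E\big[\{Z^t\xi(X)-\operatorname{div}\xi(X)\}^2\big].\tag{3.1}$$
Only the nonnegativity of the left side is needed.

**Proof.** **[1] Reduction to two projections.** Rescale so that $\lambda_1=2$. Under (SC2), $Q$ is a convex combination of matrices with the same eigenvectors and with eigenvalues in $\{0,1,2\}$, the largest being $2$ and at most two being $0$. Since $\Delta(\mu)$ is linear in $Q$, it suffices to treat these matrices.

If there are fewer than two zero eigenvalues, append one or two independent, unrestricted coordinates with zero weight in the loss. This leaves $\Delta(\mu)$ unchanged. We may therefore assume that
$$Q=\Pi_0+\Pi_1,$$
where $\Pi_0\ne0$ and $\Pi_1$ are orthogonal projections, $N=\ker\Pi_0$ has dimension two, and the range of $\Pi_1$ is contained in that of $\Pi_0$.

**[2] The rotated residual.** Let $R$ be a linear map that rotates $N$ through a right angle and vanishes on $N^\perp$. Outside $\Omega$, put
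$$s=\|\Pi_0n\|^2,\qquad a=\sqrt s,\qquad c=\sqrt{1-s},\qquad q=n^tQn.$$
Define
$$p(s)=s+s^2-s^3,\qquad h(s)=\sqrt{p(s)},\qquad\xi=h(s)Rr,$$
with $\xi=0$ on $\Omega$. The function $h=\|\Pi_0n\|(1+s-s^2)^{1/2}$ is Lipschitz in $n$ on the unit sphere. Hence $\xi$ is Lipschitz, as in the proof of Lemma 2.1. Also $\|\xi\|^2=pc^2d^2$.

Subtract the left side of (3.1) from $-\Delta(\mu)=E[2\operatorname{tr}(QJ)-qd^2]$, and apply Lemma 2.1 to the polynomial $f=q+pc^2$. This gives
$$-\Delta(\mu)\ge E[\Psi],\qquad\Psi=2\operatorname{tr}(QJ)-(q+pc^2)\operatorname{tr}J-\operatorname{tr}\{(\nabla\xi)^2\},\tag{3.2}$$
where $\Psi=0$ almost everywhere on $\Omega$. We shall show that $\Psi\ge0$ at almost every point outside $\Omega$.

**[3] Calculation in a moving frame.** Fix a point outside $\Omega$ at which (2.2) holds. Choose unit vectors $e_1\in N^\perp$ and $e_2\in N$ with $n=ae_1+ce_2$, and let
$$e_3=Re_2,\qquad m=ce_1-ae_2,\qquad L=N^\perp\cap e_1^\perp.$$
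The vectors $n,m,e_3$ form an orthonormal basis of $L^\perp$. Moreover, $e_1=an+cm$ and $e_2=cn-am$. Put
$$\alpha=m^tTm,\qquad\beta=e_3^tTe_3,\qquad\gamma=m^tTe_3,$$
and let $w\ge0$ be the trace of the compression of $T$ to $L$. Since $0\preceq T\preceq I$,
$$\delta=\alpha\beta-\gamma^2\ge0,\qquad\delta^*=(1-\alpha)(1-\beta)-\gamma^2\ge0,\qquad\alpha-\delta\ge\gamma^2.\tag{3.3}$$
Note that $1-\alpha-\beta=\delta^*-\delta$. From (2.2),
$$\operatorname{tr}J=1+\alpha+\beta+w,\qquad\operatorname{tr}(\Pi_0J)=s+c^2\alpha+w.\tag{3.4}$$

Suppose that $s>0$. In a direction $v$, we have $d\,\partial_vs=2n^t\Pi_0Tv=2ac\,m^tTv$. Since $Rr=dc\,e_3$, it follows that
$$\partial_v\xi=hRJv+g\,(m^tTv)\,e_3,\qquad\text{where }g=2ac^2h'(s).$$
Now $e_2^tJe_2=c^2+s\alpha$, $e_2^tJe_3=-a\gamma$, $e_3^tJe_3=\beta$ and $m^tTe_2=-a\alpha$. Therefore
$$\begin{aligned}\partial_{e_2}\xi&=ha\gamma\,e_2+\{h(c^2+s\alpha)-ga\alpha\}e_3,\\\partial_{e_3}\xi&=-h\beta\,e_2+(g-ha)\gamma\,e_3.\end{aligned}$$
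As $\xi$ takes its values in $N$, only this $2\times2$ block contributes to $\operatorname{tr}\{(\nabla\xi)^2\}$. Using $gha=sc^2p'$, we find
$$\operatorname{tr}\{(\nabla\xi)^2\}=-2pc^2\beta+2s(c^2p'-p)\delta+\kappa\gamma^2,\qquad\kappa=g^2=\frac{c^4(p')^2}{1+s-s^2}.\tag{3.5}$$
On the set $\{s=0\}$, the map $\xi$ vanishes, so that $\nabla\xi=0$ almost everywhere there. With $\kappa$ defined by the last expression in (3.5), the trace formula then holds with "$\le$" in place of "$=$". This is all we use.

**[4] The contribution of $\Pi_0$.** Let $\eta=\|\Pi_1e_1\|^2\in[0,1]$, so that $q=s+\eta s$. Write $\Psi=\Psi_0+\Psi_1$, where
$$\begin{aligned}\Psi_0&=2\operatorname{tr}(\Pi_0J)-(s+pc^2)\operatorname{tr}J-\operatorname{tr}\{(\nabla\xi)^2\},\\\Psi_1&=2\operatorname{tr}(\Pi_1J)-\eta s\operatorname{tr}J.\end{aligned}$$
Substituting (3.4) and (3.5) and collecting terms gives
$$\Psi_0\ge(s-pc^2)\delta^*+\{2c^2(1-p)(\alpha-\delta)-\kappa\gamma^2\}+V\delta+\{1+c^2(1-p)\}w,$$
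where
$$V=2-3s+(3s-1)p-2sc^2p'=2-6s+14s^3-9s^4.$$
Lemma A.1 in the appendix shows that, for $0\le s\le1$,
$$p\le1,\qquad pc^2\le s,\qquad\kappa\le2c^2(1-p),\qquad V\ge\max\{3/16,\,2s-1\}.\tag{3.6}$$
Together with (3.3), these inequalities imply
$$\Psi_0\ge V\delta+w.\tag{3.7}$$

**[5] The contribution of $\Pi_1$.** By (2.2), (3.3) and (3.4),
$$\Psi_1=\eta s(1-\alpha-\beta-w)+2\operatorname{tr}(\Pi_1T)\ge-\eta s(\delta+w)+2\operatorname{tr}(\Pi_1T).\tag{3.8}$$
If $\eta=0$, then $\Psi\ge0$ follows at once.

Suppose that $\eta>0$, and put $\bar\eta=1-\eta$. The unit vector $v=\Pi_1e_1/\sqrt\eta$ lies in the range of $\Pi_1$. It has the form $v=\sqrt\eta\,e_1+v'$ with $v'\in L$ and $\|v'\|^2=\bar\eta$. Since $e_1^tTe_1=c^2\alpha\ge c^2\delta$ and $v'^{\,t}Tv'\le\bar\eta w$,
$$\{\operatorname{tr}(\Pi_1T)\}^{1/2}\ge\|T^{1/2}v\|\ge\max\big\{c\sqrt{\eta\delta}-\sqrt{\bar\eta w},\,0\big\}.$$
With $U=\sqrt\delta$, the right side equals $c\sqrt\eta\,U-\sqrt{\bar\eta}\,Y$ for some $Y\in[0,\sqrt w]$. Adding (3.7) and (3.8), and using $\eta s\le1$, we obtain
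$$\begin{aligned}\Psi&\ge(V-\eta s)U^2+(1-\eta s)Y^2+2\big(c\sqrt\eta\,U-\sqrt{\bar\eta}\,Y\big)^2\\&=\{\bar\eta V+\eta(V+2-3s)\}U^2+(3\bar\eta+\eta c^2)Y^2-4c\sqrt{\eta\bar\eta}\,UY.\end{aligned}$$
By (3.6), $V\ge3/16$ and $V+2-3s\ge c^2$. The inequality of arithmetic and geometric means then gives
$$\begin{aligned}\Psi&\ge(\eta c^2U^2+3\bar\eta Y^2)+\Big(\frac3{16}\bar\eta U^2+\eta c^2Y^2\Big)-4c\sqrt{\eta\bar\eta}\,UY\\&\ge\Big(2\sqrt3+\frac{\sqrt3}2-4\Big)c\sqrt{\eta\bar\eta}\,UY\ge0.\end{aligned}$$
In view of (3.2), $\Delta(\mu)\le0$. ∎

**Remark 3.1** Suppose that (U) holds, that $\Omega$ has nonempty interior, and that $\hat\theta^{ML}$ is not identical to $\hat\theta^U$. Then $\Delta(\mu)<0$ for Lebesgue almost every $\mu\in\Omega$, so the MLE dominates $\hat\theta^U$.

To see this, note that (2.4) is real analytic in $\mu\in\mathbb R^k$. If it vanished on a set of positive measure, it would vanish identically. Completeness would then give $r^tQr=2\operatorname{tr}(QJ)\le2\operatorname{tr}Q$ almost everywhere. But the continuous function $r^tQr$ is unbounded along the normal ray through any point at which $A^tr\ne0$.

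### 3.2 Three small eigenvalues and the necessary and sufficient condition

The use of circular cones to show a loss of efficiency for a single linear combination is due to Fernández, Rueda and Salvador (1999). We need one instance, for which the risk has a closed form. Let $k\ge4$, take $Q$ diagonal, and consider $\mu=0$ and
$$\Omega=\{y:\ y_1\ge(y_{k-2}^2+y_{k-1}^2+y_k^2)^{1/2}\}.$$

Write $Z_1=\rho\cos\psi$ and $(Z_{k-2}^2+Z_{k-1}^2+Z_k^2)^{1/2}=\rho\sin\psi$. Then $E[\rho^2]=4$, and $\psi$ is independent of $\rho$ with density $(2/\pi)\sin^2\psi$ on $(0,\pi)$. The first coordinate of $P(Z)$ is
$$P_1(Z)=\begin{cases}\rho\cos\psi&\text{if }\psi\le\pi/4,\\\rho(\cos\psi+\sin\psi)/2&\text{if }\pi/4<\psi<3\pi/4,\\0&\text{otherwise.}\end{cases}$$
Thus
$$E[P_1(Z)^2]=\frac8\pi\int_0^{\pi/4}\cos^2\psi\sin^2\psi\,\mathrm d\psi+\frac2\pi\int_{\pi/4}^{3\pi/4}(1+\sin2\psi)\sin^2\psi\,\mathrm d\psi=\frac34+\frac1\pi.$$

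The circular cone in the four restricted coordinates is self-dual. Its projection and residual therefore have the same expected squared length, namely $2$. By symmetry, each of the last three coordinates of $P(Z)$ has second moment $(5/4-1/\pi)/3$. Hence
$$\Delta(0)=\Big(\frac1\pi-\frac14\Big)\lambda_1-\Big(\frac74+\frac1\pi\Big)\frac{\lambda_{k-2}+\lambda_{k-1}+\lambda_k}3.$$
This gives a second necessary condition.

**Proposition 3.2** *For $k\ge4$, a necessary condition for* (M) *is*

**(NC2)** $\quad\displaystyle\lambda_1\le\frac{7\pi+4}{4-\pi}\cdot\frac{\lambda_{k-2}+\lambda_{k-1}+\lambda_k}3.$

*In particular,* (M) *fails if $\lambda_1>31\lambda_{k-2}$, and hence whenever $\operatorname{rank}A\le k-3$.*

So "two" in (SC2) cannot be replaced by "three" for any $k\ge4$. By Example 2.1, the factor $1/2$ cannot be replaced by a smaller constant independent of $k$, even if no exceptional eigenvalue is allowed.

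When $A^tA=I_\ell$, the matrix $Q$ has $\ell$ eigenvalues equal to one and $k-\ell$ equal to zero. Propositions 2.1, 3.1 and 3.2 then combine to give the following.

**Proposition 3.3** *Let $A^tA=I_\ell$ with $1\le\ell\le k$. Then* (U) *and* (M) *are equivalent, and they hold if and only if $\ell\ge k-2$. The supremum of $\Delta(\mu)$ over all closed convex $\Omega$ and all $\mu\in\Omega$ lies between $(k-\ell)/4-1$ and $(k-\ell)/4$.*

**Example 3.1 (Contrasts and departures from a trend)** For the set of all differences $\mu_i-\mu_j$ with $i<j$, we have $Q=kI-\mathbf 1\mathbf 1^t$, which satisfies (SC2). The same is true of the vector of residuals of $\mu$ from its least squares line, and of any $k-2$ of the means. In each case, the risk of the MLE never exceeds that of $\hat\theta^U$ under any convex restriction. This includes isotonic regression on an arbitrary partial order and convex regression.

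**Example 3.2 (Comparison with the orthant)** Let $A^tA=I_\ell$ with $\ell=k-3\ge1$. Then (1.1) always holds. For $|C|\le4$, its left side is at most $|C|\sum_{i\in C}Q_{ii}$ by the Cauchy–Schwarz inequality. For $|C|\ge5$, its left side is at most $|C|$, while $\sum_{i\in C}Q_{ii}\ge|C|-3$.

Thus the MLE is minimax on the orthant and on every rotation of it, but by Proposition 3.3 it is not minimax on every cone. The criterion (1.1) does not suffice for general cones, even when it is imposed in every orthonormal basis.

## 4 Extensions

### 4.1 Restrictions of low rank

Suppose that $\Omega=\Omega_0+H^\perp$, where $H$ is a subspace of dimension $j$ and $\Omega_0\subset H$ is closed and convex. Then $r$ takes its values in $H$ and depends only on the component of $X$ in $H$. By (2.4), $\Delta(\mu)$ equals the excess risk in the $j$-dimensional problem whose loss matrix is the compression $Q_H$ of $Q$ to $H$.

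**Proposition 4.1** *For such a set $\Omega$, we have $\Delta(\mu)\le0$ on $\Omega$ if $Q_H=0$, or if the $j$ eigenvalues of $Q_H$ satisfy* (SC1) *or* (SC2).

For $j\le3$ the hypothesis holds for every $A$. The proposition therefore contains the mean squared error result of Rueda and Salvador (1995) for two inequalities.

### 4.2 Correlated observations and an unknown scale

Let $X=\mu+\sigma\Sigma^{1/2}Z$, where $Z\sim\mathcal N_k(0,I_k)$ and $\Sigma$ is known and positive definite. The scale $\sigma>0$ may be an unknown constant, or a random variable independent of $Z$ with $E[\sigma^2]<\infty$. Let $P_\Sigma$ denote the projection onto $\Omega$ in the metric $\Sigma^{-1}$, which does not depend on $\sigma$.

Given $\sigma$, the transformation $x\mapsto\sigma^{-1}\Sigma^{-1/2}x$ reduces the problem to that of Section 1, with loss matrix $\sigma^2\Sigma^{1/2}AA^t\Sigma^{1/2}$. The transformed parameter set is again closed and convex. When $\Omega$ is a cone, it does not depend on $\sigma$. Taking the expectation over $\sigma$ gives the following.

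**Proposition 4.2** *Compute the eigenvalues and $\Gamma$ from $Q=\Sigma^{1/2}AA^t\Sigma^{1/2}$.*

(1) *For every closed convex $\Omega$ and every $\mu\in\Omega$, the risk of $A^tP_\Sigma(X)$ exceeds that of $A^tX$ by at most $E[\sigma^2]\Gamma$. Under* (SC1) *or* (SC2), *it does not exceed that of $A^tX$.*

(2) *If* (NC1) *fails, or if $k\ge4$ and* (NC2) *fails, there is a cone for which $A^tP_\Sigma(X)$ has larger risk than $A^tX$ at $\mu=0$.*

## 5 Concluding Remarks

For every set of linear combinations of normal means, we have determined the largest excess risk of the MLE under convex restrictions to within $\lambda_1$. For orthonormal combinations, minimaxity on all cones has been characterized exactly.

The uniform prior generalized Bayes estimator behaves differently. On the orthant, it is minimax if and only if the off-diagonal entries of $Q$ are nonpositive (Kubokawa and Strawderman, 2011). Unless $Q$ is a multiple of the identity, it has a positive off-diagonal entry in some orthonormal basis, so minimaxity fails on some rotated orthant. For multiples of the identity, minimaxity on all cones follows from Hartigan (2004). The MLE is thus minimax on all cones for a much larger class of losses.

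Two questions are left open.

(1) For a general spectrum, our necessary and sufficient conditions do not coincide. Both (SC1) and (SC2) imply $\Gamma\le\lambda_1/2$, whereas (M) fails for an orthonormal $A$ with $\Gamma=3\lambda_1/4$. Is $\Gamma\le\lambda_1/2$ sufficient for (U)?

(2) Does Proposition 3.1 hold for spherically symmetric distributions that are not scale mixtures of normal distributions?

## A Polynomial Inequalities Used in Proposition 3.1

**Lemma A.1** *Let $0\le s\le1$, $c^2=1-s$ and $p=s+s^2-s^3$. Put $\kappa=c^4(p')^2/(1+s-s^2)$ and $V=2-6s+14s^3-9s^4$. Then the inequalities (3.6) hold.*

**Proof.** The first two inequalities follow from the identities
$$1-p=c^4(1+s),\qquad s-pc^2=s^2(1-c^4).$$

For the third, note that $p'=c^2(1+3s)$. This gives
$$2c^2(1-p)-\kappa=\frac{c^6\,(1-s-3s^2+7s^3)}{1+s-s^2}.$$
If $s\le3/7$, then $s+3s^2\le48/49$, so the cubic is positive. If $s\ge3/7$, the cubic is the sum of the nonnegative terms $1-s$ and $s^2(7s-3)$.

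Finally,
$$V-\frac3{16}=\Big(s-\frac12\Big)^2\Big(\frac{29}4+5s-9s^2\Big),$$
$$V-(2s-1)=(1-s)\Big\{(3s-2)^2\Big(s+\frac34\Big)+\frac{s^2}4\Big\}.$$
The factor $29/4+5s-9s^2$ is concave and is positive at $s=0$ and $s=1$. Both right sides are therefore nonnegative on $[0,1]$. ∎
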